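# LAPLACE ESTIMATORS WITH MANY REGRESSORS: A SHARP PHASE TRANSITION, NONNORMAL LIMITS, AND UNIFORM INFERENCE

Claude

*Autonomous unpublished manuscript*

We derive the limiting distribution of the flat–prior Laplace estimator of Jun, Pinkse, and Wan (2009) for the maximum score objective function when the number of regressors $d$ diverges and $d/n\to0$. We assume a smooth index density, quadratic identification, and a central limit theorem for most projections of the regressors. The input parameter $\alpha_n$ has an explicit critical value $\alpha_n^*$ of order $d^{1/6}n^{1/3}$. If $\alpha_n/\alpha_n^*\to c\in(0,1]$, the estimator is asymptotically equivalent to a smoothed maximum score estimator. If $1<c<\infty$, the implicit bandwidth stops shrinking and the posterior splits into a random hierarchy of clusters. The estimator then equals the smoothed estimator plus independent noise, whose variance is a functional of the Bolthausen–Sznitman coalescent. Its limit is not normal, and its rescaled squared error remains random. That error can nevertheless be estimated without a bandwidth. For subgaussian, well–conditioned regressors this yields normal confidence intervals that are valid for all but a vanishing fraction of the coefficients, uniformly over $\alpha_n$ from any fixed multiple of $\alpha_n^*$ to infinity.

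## 1. MOTIVATION

Jun, Pinkse, and Wan (2009, JPW) apply the Laplace method of Chernozhukov and Hong (2003) to objective functions of the Kim and Pollard (1990) type, notably that of Manski's (1975) maximum score estimator. They multiply the objective function by $\alpha_n^2$, exponentiate, and take the mean of the resulting 'posterior.' With $d$ fixed, the limit is normal if $\alpha_n$ grows more slowly than $\sqrt[3]n$, a ratio of random integrals if it grows at that rate, and the Kim–Pollard limit if it grows faster. JPW give an inference procedure that is valid in all three cases.

Averaging in place of maximizing is most attractive when there are many regressors. JPW's simulations also suggest that the choice of $\alpha_n$ matters more as $d$ grows. We therefore ask what the Laplace estimator does when $d\to\infty$ and $d/n\to0$.

Under the assumptions of section 3.1 there is a sharp phase transition at an explicit value $\alpha_n^*$. Let $\alpha_n/\alpha_n^*\to c>0$. For $c\le1$ the Laplace estimator is equivalent to Horowitz's (1992) smoothed maximum score (SMS) estimator with a normal kernel and a bandwidth proportional to $1/\alpha_n$. For $1<c<\infty$ the bandwidth stays at its critical value, and raising $\alpha_n$ adds only noise. The posterior then has the structure of a spin glass, which we identify completely. The cluster weights do not average out, so the estimator has a nonnormal limit even though $d\to\infty$.

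Inference remains simple because of a conservation law. Above the threshold the squared estimation error and the posterior variance are both random, but their sum is asymptotically constant. The sum can be estimated by splitting the sample, and the posterior variance is observed. This gives one studentization for all $c>0$. We include $c=\infty$, and hence the maximum score estimator, because uniformity requires it. Our main subject is finite $c$.

The closest statistical work on growing $d$ is Mukherjee, Banerjee, and Ritov (2021). They obtain the rate $(d/n)^{1/3}$, up to a logarithm, for the maximum score estimator and leave inference open. Belloni and Chernozhukov (2009) study Laplace estimators of growing dimension when the posterior is approximately normal. The procedures of JPW and of Cattaneo, Jansson, and Nagasawa (2020) hold $d$ fixed and require an estimate of the Hessian.

Our auxiliary Gaussian problem is known in physics as a particle in a random potential. Its phase diagram was derived heuristically by Mézard and Parisi (1991), Engel (1993), and Fyodorov and Sommers (2007). Klimovsky (2012) analyzes it by restriction to spheres, as we do. We rely on the spherical spin glass formula of Talagrand (2006) and Chen (2013), and on the ultrametricity theorem of Panchenko (2013a). The minimizer in lemma B.1 is of a known type; see Chen and Sen (2017, proposition 2). Our route to the Ghirlanda–Guerra identities follows Panchenko (2010), which Auffinger and Chen (2016) extended to nonnormal spin couplings. What we add is that these structures govern the actual posterior, with nonnormal regressors and any $d=o(n)$, together with the consequences for estimation and inference.

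Section 2 defines the estimator, section 3 gives the limit theory, section 4 treats inference, and section 5 quantifies the effects. Proofs are in the appendices.

## 2. ESTIMATION METHOD

### 2.1. Set Up.

For each $n$ we observe i.i.d. $(y_i,a_i,z_i)\in\{0,1\}\times\mathbb R\times\mathbb R^d$, whose distribution may depend on $n$. The leading case is $y_i=I(z_i^\top\theta_0-a_i+u_i\ge0)$, where $u_i$ has conditional median zero. Put $s_i=2y_i-1$, $w_i=a_i-z_i^\top\theta_0$, and

$$L_n(\theta)=\frac1n\sum_{i=1}^n s_i\{I(a_i\le z_i^\top\theta)-I(w_i\le0)\},\qquad Q(\theta)=\mathbb EL_n(\theta).$$

Write $\Sigma=\mathbb E[z_iz_i^\top]=\Gamma\Gamma^\top$ with $\Gamma$ invertible, $\zeta_i=\Gamma^{-1}z_i$, and $\|\theta\|_\Sigma=|\Gamma^\top\theta|$, where $|\cdot|$ is the Euclidean norm.

The posterior has density proportional to $\exp(\alpha_n^2L_n(\theta))$ on $\Theta$. The Laplace estimator $\hat\theta$ is its mean, and the posterior variance $v_n$ is the posterior mean of $\|\theta-\hat\theta\|_\Sigma^2$. For $\alpha_n=\infty$ the posterior is a point mass at any measurable maximizer of $L_n$.

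Let $f_\pm(w|z)$ be the conditional density of $(w_i,s_i)$ at $(w,\pm1)$. Put $f=f_++f_-$ and $f_\Delta=f_+-f_-$, and let primes denote derivatives in $w$. Define

$$\omega=\sqrt{2/\pi}\,\mathbb Ef(0|z_i),\qquad \kappa=-\mathbb Ef_\Delta'(0|z_i),$$

$$r_n=\Big(\frac{\omega d}{2\kappa^2n}\Big)^{1/3},\qquad \alpha_n^*=\frac{\sqrt{2d/\kappa}}{r_n},\qquad c_n=\frac{\alpha_n}{\alpha_n^*}.\tag{1}$$

### 2.2. Intuition.

Substitute $t=\Gamma^\top(\theta-\theta_0)/r_n$ and let $T_n=1/(2c_n^2)$. The posterior becomes proportional to $\exp(dH_n(t)/T_n)$, where $H_n=L_n/(\kappa r_n^2)$. In most directions $H_n$ resembles

$$H(t)=\mathbb G(t)-|t|^2/2,\qquad \operatorname{Var}\big(\mathbb G(t)-\mathbb G(t')\big)=2|t-t'|/d,\tag{2}$$

where $\mathbb G$ is centered Gaussian with $\mathbb G(0)=0$.

The squared distance between two posterior draws is about $2T_n$ on average, so the posterior smooths $\mathbb G$ on that scale. If $2T_n\ge1$, the parabola dominates the smoothed noise and there is essentially one peak. If $2T_n<1$, several peaks compete. Their log masses differ by amounts of order one, so their weights remain random.

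## 3. CONVERGENCE RESULTS

### 3.1. Assumptions.

Throughout, $C$ denotes a constant that does not depend on $n$.

**Assumption A.** *$d\to\infty$ and $d/n\to0$.*

**Assumption B.** *$\Theta$ is compact, contains $\{\|\theta-\theta_0\|_\Sigma\le1/C\}$, and lies in $\{\|\theta-\theta_0\|_\Sigma\le C\}$. On $\Theta$, $Q(\theta)\le-\|\theta-\theta_0\|_\Sigma^2/C$.*

**Assumption C.** *The functions $f_\pm(\cdot|z)$ are twice continuously differentiable. They and their first two derivatives are bounded by $C$.*

Assumptions B and C are dimension–free identification and smoothness conditions. They allow heteroskedasticity of unknown form. The median restriction is not used except through assumption B.

**Assumption D.** *$\mathbb E|\zeta_i^\top u|^6\le C$ for all unit vectors $u$. For every $\varepsilon>0$ there are $\eta>0$ and sets $\mathscr B_n$ of $e^{o(d)}$ unit vectors with the following property for large $n$. If unit vectors $u,u'$ satisfy $|u^\top u'|\le\eta$, and $|b^\top u|,|b^\top u'|\le\eta$ for all $b\in\mathscr B_n$, then the law of $(\zeta_i^\top u,\zeta_i^\top u')$ is within Prokhorov distance $\varepsilon$ of $N(0,I_2)$.*

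Assumption D holds if $\zeta_i$ consists of an intercept and independent centered blocks of bounded size with bounded sixth moments. Take $\mathscr B_n$ to be the coordinate vectors and apply Lyapunov's theorem. Discrete regressors are thus allowed. A full set of dummies for a diverging number of small groups is not.

With such regressors, an example satisfying the conditions on $Q$ and $f_\pm$ is the heteroskedastic probit model with independent $a_i\sim N(0,1)$, bounded $\|\theta_0\|_\Sigma$, and any error scale $\varsigma(z_i)\in[1/C,C]$.

### 3.2. The Phase Transition.

The Bolthausen and Sznitman (1998) coalescent is a Markov process of partitions of $\mathbb N$ that starts from singletons. When its restriction to a finite set has $k$ blocks, any given $j\ge2$ of them merge at rate $(j-2)!(k-j)!/(k-1)!$. It has infinitely many blocks at every finite time.

Let $\tau_{ll'}$ be the time at which $l$ and $l'$ merge, which is standard exponential. Let $Y(\tau)$ be the sum of the squared block frequencies at time $\tau$. For $l\ne l'$ define

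| | $0<c\le1$ | $1<c<\infty$ | $c=\infty$ |
|---|---|---|---|
| $\rho_c$ | $c+1/(2c^2)$ | $3/2$ | $3/2$ |
| $X_{ll'}$ | $c^{-2}$ | $\operatorname{median}\{c^{-8},\,(3e^{\tau_{ll'}}/(4c^2))^4,\,1\}$ | $0$ |
| $\Lambda_c$ | $c$ | $1+\frac12\int_{c^{-8}}^1Y\big(\log(4c^2x^{1/4}/3)\big)\,dx$ | $3/2$ |

The first theorem describes the posterior.

**Theorem 1.** *Let assumptions A–D hold and $c_n\to c\in(0,\infty]$. Let $\theta_1,\theta_2,\dots$ be conditionally independent posterior draws. Then*

*(i) $\|\theta_1-\theta_0\|_\Sigma^2/r_n^2\xrightarrow{p}\rho_c$ and $(\|\hat\theta-\theta_0\|_\Sigma^2+v_n)/r_n^2\xrightarrow{p}\rho_c$;*

*(ii) the array $(\|\theta_l-\theta_{l'}\|_\Sigma^2/r_n^2)_{l\ne l'}$ converges to $(X_{ll'})$ in finite–dimensional distributions;*

*(iii) $\|\hat\theta-\theta_0\|_\Sigma^2/r_n^2\xrightarrow{d}\Lambda_c$, where for $1<c<\infty$*

$$\mathbb E\Lambda_c=\frac{3-c^{-2}}2,\qquad \operatorname{Var}\Lambda_c=\frac{6c^{-2}-7c^{-4}+c^{-16}}{84}>0.\tag{3}$$

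*Proof.* All theorems are proved in appendix F. □

The second theorem gives the distribution of the estimator. For vectors, $o_p(1)$ refers to the Euclidean norm.

**Theorem 2.** *Under the conditions of theorem 1 there are, on an enlarged probability space, independent $\Lambda\sim\Lambda_c$ and $Z\sim N(0,I_d)$ such that*

$$\Gamma^\top(\hat\theta-\theta_0)/r_n=\sqrt{\Lambda/d}\;Z+o_p(1).\tag{4}$$

So in any deterministic orthonormal basis, all but $o(d)$ coordinates of $\sqrt d\,\Gamma^\top(\hat\theta-\theta_0)/r_n$ are asymptotically distributed as $\sqrt{\Lambda_c}$ times an independent standard normal. By (3), this distribution is nonnormal exactly when $1<c<\infty$.

### 3.3. Relation to Smoothed Maximum Score.

Let $\Phi$ be the standard normal distribution function. Let $\tilde\theta$ maximize $\sum_is_i\Phi((z_i^\top\theta-a_i)/h_n)$ over $\Theta$, where

$$h_n=\frac{\sqrt{d/\kappa}}{\min(\alpha_n,\alpha_n^*)}.$$

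**Theorem 3.** *Let assumptions A–D hold, let $c_n\to c\in(0,\infty)$, and put $b=\min(c,1)$. On an enlarged probability space there are independent $\Lambda\sim\Lambda_c$ and $Z_1,Z_2\sim N(0,I_d)$ such that*

$$\frac{\Gamma^\top(\tilde\theta-\theta_0)}{r_n}=\sqrt{\frac bd}\,Z_1+o_p(1),\qquad \frac{\Gamma^\top(\hat\theta-\tilde\theta)}{r_n}=\sqrt{\frac{\Lambda-b}d}\,Z_2+o_p(1).$$

*In particular, $\|\hat\theta-\tilde\theta\|_\Sigma=o_p(r_n)$ if and only if $c\le1$.*

The bandwidth is the same for all $\alpha_n\ge\alpha_n^*$. Hence a Laplace estimator with $1<c<\infty$ is asymptotically the Laplace estimator at $\alpha_n^*$ plus independent noise.

## 4. UNIFORM INFERENCE

A practitioner does not know on which side of $\alpha_n^*$ the chosen value lies. Theorem 1(i) makes it unnecessary to know.

Split the sample into halves. On each, compute the Laplace estimator $\hat\theta^{(k)}$ with input parameter $2^{-1/3}\alpha_n$. Let $\hat\Sigma=n^{-1}\sum_iz_iz_i^\top$. Let $\hat v,\hat v^{(1)},\hat v^{(2)}$ be the three posterior variances in the norm $\|\cdot\|_{\hat\Sigma}$. Define

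$$\hat s^2=2^{-5/3}\Big(\|\hat\theta^{(1)}-\hat\theta^{(2)}\|_{\hat\Sigma}^2+\hat v^{(1)}+\hat v^{(2)}\Big)-\hat v,\qquad \mathscr T_j=\frac{\hat\theta_j-\theta_{0j}}{\hat s\sqrt{(\hat\Sigma^{-1})_{jj}/d}},\tag{5}$$

with any convention if $\hat s^2\le0$. No density or derivative is estimated.

**Theorem 4.** *Let assumptions A–D hold. Suppose also that $\mathbb E\exp((\zeta_i^\top u)^2/C)\le2$ for all unit $u$, and that the correlation matrix associated with $\Sigma^{-1}$ has bounded operator norm. Fix $\underline c>0$. Then, uniformly over deterministic $\alpha_n\in[\underline c\,\alpha_n^*,\infty]$,*

*(i) $\hat s^2/\|\hat\theta-\theta_0\|_\Sigma^2\xrightarrow{p}1$;*

*(ii) $d^{-1}\sum_j\sup_x|\mathbb P(\mathscr T_j\le x)-\Phi(x)|\to0$;*

*(iii) $d^{-1}\sum_jI(|\mathscr T_j|\le x)\xrightarrow{p}2\Phi(x)-1$ for every $x>0$.*

Part (iii) says that the realized fraction of intervals that cover converges to the nominal level. Part (ii) permits $o(d)$ exceptional coefficients, so it gives no guarantee for one prespecified coefficient. The case $c_n\to0$ is not covered.

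## 5. PERFORMANCE

The table reports limits from theorem 1 in units of $r_n^2$. The entries are calculated, not simulated.

| $c$ | 0.5 | 1 | 1.5 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| squared error, mean | 0.5 | 1 | 1.278 | 1.375 | 1.469 | 1.5 |
| squared error, standard deviation | 0 | 0 | 0.124 | 0.112 | 0.064 | 0 |
| posterior variance, mean | 2 | 0.5 | 0.222 | 0.125 | 0.031 | 0 |

Maximizing the score costs fifty percent more squared error than averaging at the critical value. In between, the squared error has a coefficient of variation of up to about ten percent. The resulting nonnormality is mild for a single coefficient. It is pronounced for the vector, since under a normal limit the relative fluctuation of the squared error would vanish.

## REFERENCES CITED

AUFFINGER, A., AND W.-K. CHEN (2016): "Universality of chaos and ultrametricity in mixed p-spin models," *Communications on Pure and Applied Mathematics*, 69.

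BELLONI, A., AND V. CHERNOZHUKOV (2009): "On the computational complexity of MCMC-based estimators in large samples," *Annals of Statistics*, 37.

BOLTHAUSEN, E., AND A.-S. SZNITMAN (1998): "On Ruelle's probability cascades and an abstract cavity method," *Communications in Mathematical Physics*, 197.

BOUCHERON, S., G. LUGOSI, AND P. MASSART (2013): *Concentration inequalities*. Oxford University Press.

CATTANEO, M., M. JANSSON, AND K. NAGASAWA (2020): "Bootstrap-based inference for cube root asymptotics," *Econometrica*, 88.

CHATTERJEE, S. (2005): "An error bound in the Sudakov–Fernique inequality," arXiv preprint.

CHEN, W.-K. (2013): "The Aizenman–Sims–Starr scheme and Parisi formula for mixed p-spin spherical models," *Electronic Journal of Probability*, 18.

CHEN, W.-K., AND A. SEN (2017): "Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models," *Communications in Mathematical Physics*, 350.

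CHERNOZHUKOV, V., D. CHETVERIKOV, AND K. KATO (2014): "Gaussian approximation of suprema of empirical processes," *Annals of Statistics*, 42.

CHERNOZHUKOV, V., AND H. HONG (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115.

DING, J., R. ELDAN, AND A. ZHAI (2015): "On multiple peaks and moderate deviations for the supremum of a Gaussian field," *Annals of Probability*, 43.

ENGEL, A. (1993): "Replica symmetry breaking in zero dimension," *Nuclear Physics B*, 410.

FYODOROV, Y., AND H.-J. SOMMERS (2007): "Classical particle in a box with random potential," *Nuclear Physics B*, 764.

HOROWITZ, J. (1992): "A smoothed maximum score estimator for the binary response model," *Econometrica*, 60.

JUN, S. J., J. PINKSE, AND Y. WAN (2009): "Cube–root–n and faster convergence, Laplace estimators, and uniform inference," Discussion paper, Pennsylvania State University.

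KIM, J., AND D. POLLARD (1990): "Cube root asymptotics," *Annals of Statistics*, 18.

KLIMOVSKY, A. (2012): "High-dimensional Gaussian fields with isotropic increments seen through spin glasses," *Electronic Communications in Probability*, 17.

LEDOUX, M., AND M. TALAGRAND (1991): *Probability in Banach spaces*. Springer.

MANSKI, C. (1975): "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, 3.

MÉZARD, M., AND G. PARISI (1991): "Replica field theory for random manifolds," *Journal de Physique I*, 1.

MUKHERJEE, D., M. BANERJEE, AND Y. RITOV (2021): "Optimal linear discriminators for the discrete choice model in growing dimensions," *Annals of Statistics*, 49.

PANCHENKO, D. (2010): "The Ghirlanda–Guerra identities for mixed p-spin model," *Comptes Rendus Mathématique*, 348.

——— (2013a): "The Parisi ultrametricity conjecture," *Annals of Mathematics*, 177.

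——— (2013b): *The Sherrington–Kirkpatrick model*. Springer.

TALAGRAND, M. (2006): "Free energy of the spherical mean field model," *Probability Theory and Related Fields*, 134.

VERSHYNIN, R. (2018): *High-dimensional probability*. Cambridge University Press.

## APPENDIX A. PRELIMINARIES

### A.1. Notation.

Assumptions A–D are maintained. Write $r=r_n$, $T=\lim T_n\in[0,\infty)$, and

$$x_0=\max(1,2T),\qquad b=x_0^{-1/2},\qquad \rho=x_0/2+b=\rho_c.$$

Let $\mathbb B_K=\{|t|\le K\}$, and let $N$ be a standard normal independent of everything else. The symbol $e(\varepsilon)$ denotes a quantity that does not depend on $n$ and tends to zero with $\varepsilon$.

Let $V=-\mathbb E[f_\Delta'(0|z_i)\zeta_i\zeta_i^\top]$. For $u=\Gamma^\top(\theta-\theta_0)$,

$$Q(\theta)=\mathbb E\int_0^{\zeta_i^\top u}f_\Delta(w|z_i)\,dw=-u^\top Vu/2+O(|u|^3).$$

The linear term vanishes because $\theta_0$ is an interior maximizer. By assumptions B and C, the eigenvalues of $V$ lie in $[1/C,C]$.

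For bounded $\sigma\ge0$, and with $\Phi(x/0)=I(x\ge0)$, put

$$g_i(t,\sigma)=\frac{s_i}{n\kappa r^2}\Big\{\Phi\Big(\frac{\zeta_i^\top t-w_i/r}\sigma\Big)-I(w_i\le0)\Big\},\qquad S_n(t,\sigma)=\sum_i(g_i-\mathbb Eg_i)(t,\sigma).$$

Write $S_n(t)=S_n(t,0)$, and note that $H_n(t)=\sum_ig_i(t,0)$.

Normalize Lebesgue measure so that $\mathbb B_1$ has volume one. For Borel $A\subset\mathbb B_K^k$ define

$$\Psi(h,A)=\frac Td\log\int_Ae^{dh/T}\quad(T>0),\qquad \Psi(h,A)=\sup_Ah\quad(T=0).$$

On tuples $\mathbf t=(t_1,\dots,t_k)$, $H$ and $H_n$ mean $\sum_lH(t_l)$ and $\sum_lH_n(t_l)$. The value of $\Psi$ on a union of $e^{o(d)}$ sets exceeds its largest value on those sets by $o(1)$.

### A.2. Flat Directions.

**Lemma A.1.** *For large $n$, $\kappa,\omega\in[1/C,C]$. For all $\varepsilon,K>0$ there are $\eta\in(0,\varepsilon)$ and, for large $n$, a seminorm $|t|_*=\max_{u\in\mathscr B}|u^\top t|$, with $\mathscr B$ a set of $e^{o(d)}$ unit vectors, such that:*

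*(i) the span $E$ of the eigenvectors of $V/\kappa$ with eigenvalues outside $[1-\varepsilon,1+\varepsilon]$ has dimension $o(d)$, and its orthogonal projection satisfies $|P_Et|\le2|t|_*$;*

*(ii) if $|u|\le2K$, $|u|_*\le2\eta$ and $\sigma\ge0$, then $\mathbb E[f(0|z_i)\,|\zeta_i^\top u+\sigma N|]$ is within $\varepsilon$ of $\omega\sqrt{|u|^2+\sigma^2}$;*

*(iii) $\mathbb B_K$ can be partitioned into $e^{o(d)}$ Borel cells of $|\cdot|_*$–diameter at most $2\eta$.*

*Proof.* Let $\mathscr H$ consist of $x\mapsto x^2$ and the 1–Lipschitz functions that vanish at zero. Fix $\delta,\delta'>0$. Call a unit vector flat if its inner products with $\mathscr B$ are at most $\eta'$ in absolute value. By assumption D and uniform integrability, we can choose $\eta'$ and $\mathscr B$ such that

$$|\mathbb Eh(\zeta_i^\top u)-\mathbb Eh(N)|\le\delta,\qquad |\operatorname{Cov}(h(\zeta_i^\top u),\tilde h(\zeta_i^\top u'))|\le\delta'$$

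for all $h,\tilde h\in\mathscr H$ and all flat $u,u'$ with $|u^\top u'|\le\eta'$. Every flat $u$ has such a partner $u'$, as a uniformly random choice shows.

Let $F$ be $f(0|z_i)$ or $f_\Delta'(0|z_i)$. Call a flat $u$ bad for $F$ if $|\operatorname{Cov}(F,h(\zeta_i^\top u))|>\delta$ for some $h\in\mathscr H$. Suppose $u_1,\dots,u_k$ are bad, with pairwise inner products at most $\eta'$ in absolute value. The Cauchy–Schwarz inequality applied to $F$ and $\sum_j\pm h_j(\zeta_i^\top u_j)$ gives $k\delta\le C(k+k^2\delta')^{1/2}$. Taking $\delta'=\delta^2/(2C^2)$ yields $k\le2C^2/\delta^2$.

Add a maximal such family for each $F$ to $\mathscr B$. By maximality no flat vector is now bad, so

$$|\mathbb E[Fh(\zeta_i^\top u)]-\mathbb EF\,\mathbb Eh(N)|\le C\delta\qquad\text{for all flat }u\text{ and }h\in\mathscr H.$$

With $h(x)=x^2$ this reads $|u^\top Vu-\kappa|\le C\delta$, whence $\kappa\ge1/C$. A nonnegative function with bounded second derivative satisfies $(f_\pm')^2\le Cf_\pm$, so $\omega\ge\kappa^2/C$.

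A random unit vector in a subspace of dimension proportional to $d$ is flat with probability tending to one. Applying this to the upper and lower eigenspaces separately shows that $\dim E=o(d)$ when $\delta$ is small. Adding a $1/2$–net of the unit sphere of $E$ to $\mathscr B$ gives (i).

Part (ii) is immediate when $|u|\le\varepsilon/C$. Otherwise $u/|u|$ is flat for small $\eta$, and we take $h(x)=\mathbb E|x+\sigma N/|u||-\mathbb E|\sigma N/|u||$.

For (iii), the dual Sudakov inequality (Ledoux and Talagrand, 1991, section 3.3) bounds the logarithm of the covering number by $CK^2\eta^{-2}\log(2|\mathscr B|)$. □

We call the convex set $\mathscr C=\{t\in\mathbb B_K:|t|_*\le\eta\}$ the *central set* for $\varepsilon$. On it, $t^\top Vt/\kappa=|t|^2+O(\varepsilon)$.

Since $n\kappa^2r^3=\omega d/2$, we have $|g_i|\le Cr/d$. A Taylor expansion gives, on $\mathbb B_K$,

$$n\mathbb Eg_i(t,\sigma)=-t^\top Vt/(2\kappa)-\sigma^2/2+O(r).\tag{6}$$

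For distribution functions $F_1,F_2$ and independent draws $Y_j,Y_j'\sim F_j$,

$$\int(F_1-F_2)^2=\mathbb E|Y_1-Y_2|-\tfrac12\mathbb E|Y_1-Y_1'|-\tfrac12\mathbb E|Y_2-Y_2'|.$$

Apply this given $z_i$, after rescaling $w$ by $r$ and replacing $f(w|z_i)$ by $f(0|z_i)$. For $t,t'\in\mathbb B_K$ with $|t-t'|_*\le2\eta$, lemma A.1(ii) then gives

$$d\operatorname{Var}\big(S_n(t,\sigma)-S_n(t',\sigma')\big)=2\sqrt{|t-t'|^2+\sigma^2+\sigma'^2}-\sqrt2(\sigma+\sigma')+O(\varepsilon+r).\tag{7}$$

### A.3. Continuity and Localization.

**Lemma A.2.** *Uniformly in $1\le K\le C/r$ and $0<\delta\le K$,*

$$\mathbb E\sup_{t,t'\in\mathbb B_K,\ |t-t'|\le\delta}|S_n(t,\sigma)-S_n(t',\sigma)|\le C\sqrt{\delta\log(3K/\delta)}+o(1).$$

*For fixed $K$ the supremum has variance $O(1/d)$. The same holds for centered Gaussian processes whose increments have variance at most $C|t-t'|/d$.*

*Proof.* Let $\sigma=0$. Increments have variance at most $C|t-t'|/d$. Chain along nets of mesh $\delta_j=2^{-j}\delta$, which have at most $(3K/\delta_j)^d$ points, and stop at mesh $r$. By Bernstein's inequality, level $j$ contributes at most

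$$C\sqrt{\delta_j\log(3K/\delta_j)}+Cr\log(3K/\delta_j).$$

The second terms sum to $O(r\log^2r)$.

Before normalization, the remaining increments form a VC–type class of dimension $O(d)$ with variances $O(r^2)$. By Chernozhukov, Chetverikov, and Kato (2014, corollary 5.1) they contribute at most

$$Cr^{-2}\big\{r\sqrt{(d/n)\log(1/r)}+(d/n)\log(1/r)\big\}=o(1).$$

For $\sigma>0$ the increments are averages of those for $\sigma=0$ with $w_i$ shifted, and the argument used only that $f$ is bounded. The variance bound is the standard one for suprema of bounded empirical processes (Boucheron, Lugosi, and Massart, 2013, chapter 11). The Gaussian case follows from Dudley's bound and Gaussian concentration. □

Markov's inequality on dyadic shells and assumption B show that, with probability $1-O(K^{-3/2})$, $H_n(t)\le-|t|^2/C$ for all admissible $|t|\ge K$. Moreover $H_n\ge-C$ on $\mathbb B_1$ with probability tending to one. On these events, for large $K$, the posterior integral of $1+|t|^2$ outside $\mathbb B_K$ tends to zero and all maximizers lie in $\mathbb B_K$. The SMS maximizer is localized in the same way, because smoothing changes $n\mathbb Eg_i$ by $O(1)$ uniformly.

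The limits below do not depend on $K$. We may therefore fix a large $K$ and restrict all estimators to $\mathbb B_K$. Let $\mu$ be the restricted posterior of $t$ and $m$ its mean. Write $\langle\cdot\rangle$ for the average over independent draws $t_1,t_2,\dots$ from $\mu$.

### A.4. Comparison.

The next lemma adapts the interpolation in Chatterjee (2005).

**Lemma A.3.** *Let $W(\mathbf t)$, $\mathbf t\in\mathbb B_K^k$, be a fixed linear combination of values of $S_n(\cdot,\sigma)$ at fixed linear combinations of $t_1,\dots,t_k$. Let $W'$ be centered Gaussian, with $W'(0)=0$ and increment variances at most $C|\mathbf t-\mathbf t'|/d$. Consider $e^{o(d)}$ deterministic pairs $(A,p)$ of a Borel set and a bounded function. Suppose that within each $A$*

$$d\operatorname{Var}(W(\mathbf t)-W(\mathbf t'))-d\operatorname{Var}(W'(\mathbf t)-W'(\mathbf t'))\le\varepsilon.$$

*Then, uniformly over the pairs, $\Psi(W+p,A)\le\mathbb E\Psi(W'+p,A)+e(\varepsilon)+o_p(1)$. If the difference of variances is instead at least $-\varepsilon$, then $\Psi(W+p,A)\ge\mathbb E\Psi(W'+p,A)-e(\varepsilon)-o_p(1)$.*

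*Proof.* Replace the arguments of $W$ and $W'$ by the nearest point of a $\delta$–net of $A$. By lemma A.2 this costs $e(\delta)+o_p(1)$, uniformly in $A$. For $T>0$, $\Psi$ becomes

$$F(x)=\beta^{-1}\log\sum_ae^{\beta(x_a+p_a)},\qquad\beta=d/T,$$

with deterministic $p_a$. For $T=0$ use $\beta=d/T'$ with a small $T'$, at a further cost of $CT'\log(C/\delta)$. It suffices to treat $F$ for fixed $\delta$ and $T'$.

Let $\pi_a=\partial_aF$. These are probability weights, and

$$\nabla^2F[x,x]=\frac\beta2\sum_{a,a'}\pi_a\pi_{a'}(x_a-x_{a'})^2.$$

Write $W=\sum_iW_i$ as a sum over observations. Since $\beta|W_{ia}|\le Cr$, adding or removing any fraction of $W_i$ changes each $\pi_a$ by a factor $1+O(r)$.

Differentiate $\mathbb EF(\sqrt uW+\sqrt{1-u}\,W')$ in $u$. For $W'$ integrate by parts. For each $W_i$, write the gradient as its value without $W_i$, which is independent of $W_i$, plus an integral of the Hessian. The derivative equals

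$$\frac\beta4\,\mathbb E\sum_{a,a'}\pi_a\pi_{a'}\big\{(1+O(r))\operatorname{Var}(W_a-W_{a'})-\operatorname{Var}(W_a'-W_{a'}')\big\}.$$

This gives both comparisons in expectation.

Finally, $|F(W)-F(W-W_i)|\le C\sum_a\pi_a(W-W_i)|W_{ia}|$. The martingale differences of $F(W)$ are therefore bounded by $Cr/d$ and have conditional variances at most $C/(nd)$. Freedman's inequality gives $\mathbb P(|F-\mathbb EF|>x)\le2e^{-dx^2/C}$ for $x\le1$. Take a union bound over the pairs. □

## APPENDIX B. THE GAUSSIAN PROBLEM

We use the following theorem of Talagrand (2006) and Chen (2013); see Chen and Sen (2017, equations (6)–(7)).

*Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $\mathscr G$ be a centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $d\,\xi(u^\top u')$. With $du$ the uniform probability measure,*

$$\frac1d\mathbb E\log\int e^{\mathscr G(u)}du\to\inf_F\frac12\int_0^1\Big\{\xi'(q)F(q)+\frac1{\int_q^1F}-\frac1{1-q}\Big\}dq.\tag{8}$$

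*The infimum is over distribution functions on $[0,1]$ that equal one near $q=1$.*

In the cited form the linear term of $\xi$ appears as an external field, which is equivalent by rotation invariance. The formula extends to power series with $\xi(1)<\infty$, because truncation changes each side by at most half the sum of the omitted coefficients.

Put $\psi(A)=\mathbb E\Psi(H,A)$. By Gaussian concentration, $\Psi(H,A)-\psi(A)=o_p(1)$. With $\varphi$ as in the next lemma, call sets $A_n\subset\mathbb B_K^k$ *negligible* if $\limsup\psi(A_n)<k\varphi$.

**Lemma B.1.** *There is $\varphi$ such that $\psi(\mathbb B_K)\to\varphi$ for all $K>\sqrt\rho$. For $\delta>0$ the set $\{t\in\mathbb B_K:||t|^2-\rho|\ge\delta\}$ is negligible. If $T>0$, the infimum in (8) for $d\,\mathbb G/T$ on the sphere $|t|^2=\rho$ is attained at the distribution function of $1-X_{12}/(2\rho)$.*

*Proof.* Let $T>0$. On the sphere $|t|^2=\varrho$, the increments of $d\,\mathbb G/T$ correspond to $\xi(q)=T^{-2}\sqrt{2\varrho}\,(1-\sqrt{1-q})$. Substitute $x=2\varrho(1-q)$ and $\chi(x)=(\varrho/T)\int_q^1F$, and integrate by parts. Then $T$ times the functional in (8) is

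$$\mathscr P(\chi)=\frac{\chi(2\varrho)}{2\sqrt{2\varrho}}+\frac14\int_0^{2\varrho}\Big(\frac{\chi}{x^{3/2}}+\frac1\chi-\frac{2T}x\Big)dx.$$

Here $\chi$ ranges over the nondecreasing concave functions that equal $x/(2T)$ near zero.

Let $\ell(x)=\min(x/(2T),x^{3/4})$. Let $y<2\varrho$ solve $\varrho=y/2+\ell(y)^2/\sqrt y$; the solution is unique and increases with $\varrho$. We claim that $\chi(x)=\ell(\min(x,y))$ minimizes $\mathscr P$. For a competitor $\chi+\Delta$, convexity gives

$$\mathscr P(\chi+\Delta)-\mathscr P(\chi)\ge\frac{\Delta(2\varrho)}{2\sqrt{2\varrho}}+\frac14\int_0^{2\varrho}(x^{-3/2}-\chi^{-2})\Delta\,dx.$$

On $[0,y]$ the first factor of the integrand vanishes unless $\chi=x/(2T)$, in which case both factors are nonpositive. On $[y,2\varrho]$ the first factor is nonpositive and $\Delta\le\Delta(2\varrho)$. So the right side is at least

$$\Delta(2\varrho)\Big\{\frac1{2\sqrt y}-\frac{2\varrho-y}{4\ell(y)^2}\Big\}=0.$$

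Adding the drift and the radial volume gives

$$\varphi_T(\varrho)=\mathscr P(\chi)-\frac\varrho2+\frac T2\log\varrho,\qquad\varphi_T'(\varrho)=\frac1{2\ell(y)}-\frac12.$$

Thus $\varphi_T$ is strictly concave. It is maximized where $\ell(y)=1$, that is, at $y=x_0$ and $\varrho=\rho$.

At this radius $F(1-x/(2\rho))=2T\chi'(x)$. For $c\le1$ this equals $I(x<c^{-2})$. For $c>1$ it equals one on $(0,c^{-8})$, $\frac34c^{-2}x^{-1/4}$ on $(c^{-8},1)$, and zero beyond. In both cases it is $\mathbb P(X_{12}>x)$ almost everywhere.

By lemma A.2, the expected maximum on a sphere is within $e(\delta)+CT\log(C/\delta)$ of its version at temperature $T$. So for $T=0$ the value on the sphere is $\lim_{T\downarrow0}\varphi_T(\varrho)=3y^{1/4}-3y/4$, where $y=2\varrho/3$. This is uniquely maximized at $\varrho=3/2$.

In both cases, divide $\mathbb B_K$ into thin shells, apply lemma A.2 in each, and take $\varphi=\varphi_T(\rho)$. □

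Call $A_n\subset\mathbb B_K^k$ *thin* if, for some $\varepsilon>0$ and all large $n$,

$$\sup_{\mathbf t}\mathbb P\big(\operatorname{dist}(O\mathbf t,A_n)\le\varepsilon\big)\le e^{-\varepsilon d}.$$

Here $O$ is a uniformly distributed orthogonal matrix applied to each $t_l$. By concentration on the sphere, $\{t\in\mathbb B_K:|t|_*>\eta\}$ is thin for every $\eta>0$.

**Lemma B.2.** *Thin sets are negligible if $T>0$, or if $T=0$ and $k=1$.*

*Proof.* For $T>0$ let $\nu$ have density proportional to $e^{dH/T}$ on $\mathbb B_K$. Rotation invariance gives $\mathbb E\nu^{\otimes k}(A_n)\le e^{-\varepsilon d}$. By Jensen's inequality, $\psi(A_n)\le k\psi(\mathbb B_K)-T\varepsilon$.

For $T=0$ we bound the size of $\mathscr S=\{t\in\mathbb B_K:H(t)\ge\sup_{\mathbb B_K}H-\delta\}$ by a perturbation, in the spirit of Ding, Eldan, and Zhai (2015). For a unit vector $u$ and $\delta<1$, completing the square and using stationarity of increments gives

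$$\mathbb E\sup_{\mathbb B_K}\{H(t)+\sqrt\delta\,u^\top t\}\le\psi(\mathbb B_{K+1})+\delta/2.$$

Hence $\mathbb E\sup_{\mathscr S}u^\top t\le2\sqrt\delta$ for large $n$. Average over $u$ and apply the inequalities of Markov and Sudakov. For small $\delta$, with probability at least $3/4$, $\mathscr S$ is covered by $e^{\varepsilon d/2}$ balls of radius $\varepsilon$.

Since $O\mathscr S$ has the same law as $\mathscr S$, we get $\mathbb P(\mathscr S\cap A_n\ne\emptyset)\le1/4+o(1)$. By concentration, $\psi(A_n)\le\varphi-\delta+o(1)$. □

## APPENDIX C. FROM THE GAUSSIAN PROBLEM TO THE POSTERIOR

**Lemma C.1.** *$\Psi(H_n,\mathbb B_K)\ge\varphi-o_p(1)$. If $A_n\subset\mathbb B_K^k$ is negligible, then $\mu^{\otimes k}(A_n)\xrightarrow{p}0$.*

*Proof.* Let $\mathscr C$ be the central set for $\varepsilon$. By (6), (7) and lemma A.3, for deterministic $A\subset\mathscr C^k$,

$$|\Psi(H_n,A)-\psi(A)|\le e(\varepsilon)+o_p(1).\tag{9}$$

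The complement of $\mathscr C$ is negligible, so $\psi(\mathscr C)\to\varphi$. As $\varepsilon$ is arbitrary, the first claim follows.

Consequently, a set with $\Psi(H_n,A)\le k\varphi-\delta+o_p(1)$ for some $\delta>0$ has posterior mass $o_p(1)$. For $T>0$ this holds because $(T/T_n)H_n=H_n+o_p(1)$ uniformly. For $T=0$ it holds because $\mu$ concentrates on near–maximizers. Indeed, by lemma A.2, a set of volume $e^{-Cd}$ around the maximizer consists of near–maximizers, and $T_n\to0$.

Next we show that $\mu(\mathscr C)\xrightarrow{p}1$. Apply lemma A.1 again with a much smaller $\varepsilon'$, obtaining cells and a subspace $E'$. For a cell $A$, let $u$ be the projection on $E'$ of one of its points. On $A$,

$$t^\top Vt/\kappa=|t-u|^2+u^\top Vu/\kappa+O(\varepsilon').$$

By lemma A.3 and stationarity of the increments of $\mathbb G$, uniformly over cells,

$$\Psi(H_n,A\setminus\mathscr C)\le\psi\big((A\setminus\mathscr C)-u\big)-|u|^2/C+e(\varepsilon')+o_p(1).$$

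If $|u|\ge\eta/2$, the first two terms total at most $\varphi-\eta^2/(4C)+o(1)$. Otherwise the shifted set lies in the negligible set $\{t\in\mathbb B_{2K}:|t|_*>\eta/2\}$, where $\eta$ and $|\cdot|_*$ are those defining $\mathscr C$. Neither gap depends on $\varepsilon'$. Taking $\varepsilon'$ small gives $\mu(\mathscr C)\xrightarrow{p}1$.

Finally, for negligible $A_n$, apply (9) to $A_n\cap\mathscr C^k$ with $\varepsilon$ small. □

Let $\varepsilon_n\downarrow0$ slowly enough, and let $\mathscr C_n$ be the corresponding central sets. Then

$$\mu(\mathscr A_n)\xrightarrow{p}1,\qquad\text{where }\mathscr A_n=\{t\in\mathscr C_n:||t|^2-\rho|\le\varepsilon_n\}.\tag{10}$$

**Lemma C.2.** *If $T=0$ then $\mathbb E\langle|t_1-t_2|\rangle\to0$.*

*Proof.* We may assume $\alpha_n<\infty$. Add an independent observation $(s,w,\zeta)$ to the log posterior, with the same weight $\gamma=\alpha_n^2/n$ as the others. Let $P=\mu\{t:w\le r\zeta^\top t\}$. The update raises the posterior mean of $s\{I(w\le r\zeta^\top t)-I(w\le0)\}$ by at least $(1-e^{-\gamma})P(1-P)$.

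Before the update, this mean has expectation $\mathbb E\langle Q\rangle\ge-Cr^2$. Afterwards, by exchangeability and lemma A.2, its expectation is at most $\mathbb E\sup_{\mathbb B_K}L_{n+1}\le Cr^2$. By (10) and lemma A.1(ii),

$$\mathbb E[P(1-P)]=\tfrac12r\omega\,\{\mathbb E\langle|t_1-t_2|\rangle+o(1)\}.$$

So $\mathbb E\langle|t_1-t_2|\rangle\le C(r+r/\gamma)+o(1)$. Since $r/\gamma\le CT_n$, the result follows. □

## APPENDIX D. THE GEOMETRY OF THE POSTERIOR

In appendices D and E, $T>0$. By (10) we may condition $\mu$ on the deterministic set $\mathscr A_n$, and we do so. Write $X^n_{ll'}=|t_l-t_{l'}|^2$.

**Lemma D.1.** *Let $F$ and $t^*$ be deterministic measurable functions of $(t_1,\dots,t_k)$, with $|F|\le C$ and $t^*\in\mathscr C_n$. Put $R(t)=\sqrt{|t^*-t|^2+\sigma^2}$. Then*

$$\mathbb E\langle F\,S_n(t^*,\sigma)\rangle=\frac1T\,\mathbb E\Big\langle F\Big\{kR(t_{k+1})-\sum_{l\le k}R(t_l)\Big\}\Big\rangle+o(1).$$

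*Proof.* Let $\beta=d/T_n$ and $\tilde g_i=g_i-\mathbb Eg_i$. Let $\mu_{-i}$ be $\mu$ with $\beta\tilde g_i(t,0)$ removed from the exponent, so that it is independent of observation $i$. The density of $\mu^{\otimes k}$ with respect to $\mu_{-i}^{\otimes k}$ is

$$1+\beta\Big\{\sum_l\tilde g_i(t_l,0)-k\langle\tilde g_i(\cdot,0)\rangle_{-i}\Big\}+O\Big(\beta^2\sum_l\tilde g_i^2(t_l,0)+\beta^2\langle\tilde g_i^2(\cdot,0)\rangle_{-i}\Big).$$

Multiply by $F\tilde g_i(t^*,\sigma)$, take expectations, and sum over $i$. The leading term contributes zero. The remainder contributes $O(n\cdot(r/d)\cdot\beta^2/(nd))=O(r)$.

The middle term produces covariances. By (7),

$$d\operatorname{Cov}\big(S_n(t^*,\sigma),S_n(t)\big)=\sqrt{|t^*|^2+\sigma^2}+\sqrt\rho-R(t)+o(1)$$

on $\mathscr A_n$. The first two terms cancel between $t_1,\dots,t_k$ and the $k$ copies of $t_{k+1}$. Replacing $\mu_{-i}$ by $\mu$ costs $O(r)$. □

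A random array satisfies the *Ghirlanda–Guerra identities* if, for all $k$, all bounded $h$, and all bounded functions $F$ of its first $k$ rows and columns,

$$\mathbb E\Big[F\Big\{k\,h(X_{1,k+1})-\sum_{l=2}^kh(X_{1l})\Big\}\Big]=\mathbb EF\;\mathbb Eh(X_{12}).\tag{11}$$

We use the following theorem (Panchenko, 2013a; 2013b, chapter 2).

*Let $(R_{ll'})$ be a bounded, positive semidefinite, jointly exchangeable array whose off–diagonal entries satisfy these identities. Then $R_{23}\ge\min(R_{12},R_{13})$ almost surely, and the law of the off–diagonal array is determined by the law of $R_{12}$. It is the law generated by the corresponding Ruelle cascade.*

By Bolthausen and Sznitman (1998), that law is obtained by applying the quantile function of $R_{12}$ to $(e^{-\tau_{ll'}})$.

**Lemma D.2.** *$(X^n_{ll'})$ converges in finite–dimensional distributions to the array $(X_{ll'})$ of section 3.2. The limit satisfies (11) and $X_{23}\le\max(X_{12},X_{13})$.*

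*Proof.* Fix $\lambda\in(0,1)$ and $|u|\le1/2$. We perturb the objective function by a dilation of its own noise, $uS_n(\lambda t)$. Let

$$R_\lambda(x)=\sqrt{\rho(1-\lambda)^2+\lambda x},$$

so that $|\lambda t-t'|=R_\lambda(|t-t'|^2)$ when $|t|^2=|t'|^2=\rho$.

On that sphere, $d\{\mathbb G(t)+u\mathbb G(\lambda t)\}/T$ corresponds in (8) to

$$T^2\xi(q)=\text{constant}-(1+u^2\lambda)\sqrt{2\rho(1-q)}-2u\sqrt{\rho(1+\lambda^2-2\lambda q)}.$$

For $|u|\le1/2$ the nonconstant Taylor coefficients are nonnegative. Bound the infimum in (8) by its value at the minimizer for $u=0$. Lemmas A.3 and B.1 then give

$$\Psi\big(H_n+uS_n(\lambda\,\cdot),\mathscr A_n\big)\le\varphi+u\varphi_\lambda+Cu^2+o_p(1),\qquad\varphi_\lambda=\frac{\mathbb ER_\lambda(X_{12})-R_\lambda(0)}T.$$

By lemma C.1 and (10), $\Psi(H_n,\mathscr A_n)\ge\varphi-o_p(1)$. The exponential Markov inequality under $\mu$, with small $u$ of either sign, shows that $\mu(|S_n(\lambda t)-\varphi_\lambda|>\delta)\xrightarrow{p}0$ for every $\delta>0$. Lemma A.2 supplies uniform integrability, so $\mathbb E\langle|S_n(\lambda t_1)-\varphi_\lambda|\rangle\to0$.

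Now apply lemma D.1 with $t^*=\lambda t_1$ and $\sigma=0$. This gives

$$\mathbb E\Big\langle F\Big\{kR_\lambda(X^n_{1,k+1})-\sum_{l=2}^kR_\lambda(X^n_{1l})\Big\}\Big\rangle=\mathbb E\langle F\rangle\,\mathbb ER_\lambda(X_{12})+o(1).$$

Up to scale, the $R_\lambda$ are the functions $\sqrt{1+ax}$ with $a>0$. Expanding in $a$ shows that, together with the constants, they span a dense subspace of $C[0,4K^2]$. The display therefore holds for every continuous function in place of $R_\lambda$.

The case $k=1$ identifies the limit law of $X^n_{12}$. The general case gives (11) for every subsequential limit of the array. Apply the cited theorem to the limit of $t_l^\top t_{l'}=\rho-X^n_{ll'}/2+o(1)$. □

For later use, note that $X_{12}\le x_0$ and $\mathbb EX_{12}=2T\ell(x_0)=2T$.

## APPENDIX E. THE SMOOTHED OBJECTIVE FUNCTION

Let $\sigma=h_n/r$, so that $\sigma^2\to x_0/2$. Put

$$\tilde H_n(t)=S_n(t,\sigma)-t^\top Vt/(2\kappa),\qquad\tilde m=\Gamma^\top(\tilde\theta-\theta_0)/r.$$

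By (6), $\tilde m$ maximizes $\tilde H_n$ on $\mathbb B_K$ up to $O(r)$.

**Lemma E.1.** *$\sup_{\mathbb B_K}\tilde H_n\le b/2+o_p(1)$. For every $y_0>0$ there is $\delta>0$ such that, with probability tending to one, $\{t\in\mathbb B_K:\tilde H_n(t)\ge b/2-\delta\}$ has squared diameter at most $y_0$.*

*Proof.* By (7), within a cell, $d$ times the increment variance of $S_n(\cdot,\sigma)$ is $B(|t-t'|^2)+O(\varepsilon)+o(1)$. Here

$$B(y)=2\sqrt{y+x_0}-2\sqrt{x_0}$$

is concave, with $B'(0)=b$. Let $J\sim N(0,bI_d/d)$. Compare with the linear process $J^\top t$ on each cell by lemma A.3, and let $\varepsilon\downarrow0$. For any deterministic $A$ this gives

$$\sup_A\tilde H_n\le\mathbb E\sup_A\{J^\top t-t^\top Vt/(2\kappa)\}+o_p(1).$$

The function in braces is strongly concave. By lemma A.1(i), its maximizer is $J+o_p(1)$ and its maximum tends to $b/2$. This proves the first claim. Since $|J|_*=o_p(1)$, it also shows that outside any central set the supremum is at most $b/2-\eta^2/C+o_p(1)$.

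It remains to consider pairs $(t_1,t_2)$ in a central set with $y\le|t_1-t_2|^2\le y+\varepsilon$, where $y_0\le y\le4K^2$. Let $J_1,J_2$ be centered and jointly normal with covariance blocks $b_{ll'}I_d/d$, where $b_{11}=b_{22}=b$ and $b_{12}=B'(y)$. Put $B_{ll'}(x)=B(x)-b_{ll'}x$.

Up to $O(\varepsilon)+o(1)$, $d$ times the increment variance of $\sum_lS_n(t_l,\sigma)$ exceeds that of $\sum_lJ_l^\top t_l$ by

$$\sum_{l,l'}\Big\{B_{ll'}(|t_l-t'_{l'}|^2)-\tfrac12B_{ll'}(|t_l-t_{l'}|^2)-\tfrac12B_{ll'}(|t'_l-t'_{l'}|^2)\Big\}.$$

This is at most $C\varepsilon$, because $B_{ll}$ is maximized at $0$ and $B_{12}$ at $y$. Also $|J_1-J_2|^2\to2b-2B'(y)$. Lemma A.3 and completion of the square give, on these pairs,

$$\tilde H_n(t_1)+\tilde H_n(t_2)\le b-\tfrac14\Big(\sqrt y-\sqrt{2b-2B'(y)}\Big)^2+e(\varepsilon)+o_p(1).$$

Here we used $2b-2B'(y)<x_0^{-3/2}y\le y$, which also shows that the gap is bounded away from zero on $[y_0,4K^2]$. Choose $\varepsilon$ small, cover this range by finitely many intervals, and then choose $\delta$. □

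**Lemma E.2.** *$|\tilde m|^2\xrightarrow{p}b$ and $m^\top\tilde m\xrightarrow{p}b$. For every $\delta>0$ there is $M$ such that, for large $n$ and with probability at least $1-\delta$, $\tilde m$ is within $\delta$ of the average of some subset of $t_1,\dots,t_M$.*

*Proof.* Fix $M\ge k\ge2$. Let $\delta_n\downarrow0$ so slowly that the indicators $I(X^n_{ll'}>x_0-\delta_n)$ converge, jointly with the array, to $I(X_{ll'}=x_0)$.

Let $\mathscr E$ be the event that some $k$ of the first $M$ draws have all pairwise $X^n_{ll'}>x_0-\delta_n$. On $\mathscr E$, let $\mathscr I$ be the lexicographically first such index set and $\bar t$ the average of those draws. Off $\mathscr E$ put $\bar t=0$. The limiting probability of $\mathscr E$ is one if $c\le1$. If $c>1$ it tends to one as $M\to\infty$, because the coalescent has infinitely many blocks at time $\log(4c^2/3)$.

In the limit, on $\mathscr E$ and for every $l\le M+1$,

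$$|\bar t-t_l|^2+\frac{x_0}2=x_0+\frac{x_0}{2k}-\frac1k\sum_{j\in\mathscr I}(x_0-X_{jl}),$$

where $X_{jj}=0$. By the ultrametric inequality of lemma D.2, at most one term of the sum is nonzero. The square root of the left side is therefore a constant plus $\sum_{j\in\mathscr I}h(X_{jl})$, where

$$h(x)=\sqrt{x_0+\frac{x_0}{2k}-\frac{x_0-x}k}-\sqrt{x_0+\frac{x_0}{2k}}.$$

Apply lemma D.1 with $M$ draws and $t^*=\bar t$. Then apply (11) for each value of $\mathscr I$ and each $j\in\mathscr I$. The result is

$$\mathbb E\langle I_{\mathscr E}S_n(\bar t,\sigma)\rangle=\mathbb E\langle I_{\mathscr E}\rangle\,\frac kT\{\mathbb Eh(X_{12})-h(0)\}+o(1)=\mathbb E\langle I_{\mathscr E}\rangle\{b+O(1/k)\}+o(1).$$

The second equality uses $h(x)-h(0)=bx/(2k)+O(k^{-2})$ and $\mathbb EX_{12}=2T$.

In the limit, on $\mathscr E$, both $|\bar t|^2$ and $\bar t^\top t_{M+1}$ equal $b+O(1/k)$. Hence

$$\mathbb E\langle I_{\mathscr E}\{b/2-\tilde H_n(\bar t)\}\rangle=O(1/k)+o(1),$$

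with a constant that does not depend on $M$. By lemmas E.1 and A.2, the negative part of the integrand vanishes in mean.

Take $k$ large and then $M$ large. With probability close to one, $\tilde H_n(\bar t)$ is then close to $b/2$, so $\bar t$ is close to $\tilde m$ by lemma E.1. This gives the last claim and the limit of $|\tilde m|^2$. Averaging $\bar t^\top t_{M+1}$ over $t_{M+1}$ gives the limit of $m^\top\tilde m$. □

## APPENDIX F. PROOFS OF THEOREMS

*Proof of Theorem 1.* Part (i) follows from (10) and the identity $\langle|t_1|^2\rangle=|m|^2+\langle|t_1-m|^2\rangle$. Part (ii) is lemma D.2 if $c<\infty$ and lemma C.2 if $c=\infty$.

For (iii), $|m|^2=\rho-\langle X^n_{12}\rangle/2+o_p(1)$. The average of $X^n_{ll'}$ over pairs among $k$ draws approximates $\langle X^n_{12}\rangle$ with mean square error $O(1/k)$, uniformly in $n$. So $|m|^2\xrightarrow{d}\rho-\bar X/2$, where $\bar X$ is the limiting average of the $X_{ll'}$.

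This settles $c\le1$ and $c=\infty$. Let $1<c<\infty$. For $c^{-8}<x<1$, the fraction of pairs with $X_{ll'}\le x$ is $Y(\log(4c^2x^{1/4}/3))$. Integrating in $x$ shows that $\rho-\bar X/2=\Lambda_c$.

Direct integration gives $\mathbb EX_{12}=c^{-2}$ and $\mathbb EX_{12}^2=(6c^{-2}+c^{-16})/7$. Two applications of (11) give

$$\mathbb E\bar X^2=\mathbb E[X_{12}X_{34}]=\tfrac13\mathbb EX_{12}^2+\tfrac23(\mathbb EX_{12})^2.$$

Therefore $\operatorname{Var}\Lambda_c=\operatorname{Var}(X_{12})/12>0$, which is (3). □

*Proof of Theorems 2 and 3.* If $c\le1$ or $c=\infty$, let $p=1$ and $U=m/|m|$. If $1<c<\infty$, let $p=2$ and let $U$ be the orthonormal $d\times2$ frame obtained from $(\tilde m,m)$ by the Gram–Schmidt procedure. In that case $\Lambda_c>1$ almost surely, so by lemma E.2 the Gram–Schmidt coefficients are $O_p(1)$.

Regard $\mathbf t=(t_1,\dots,t_k)$ as a $d\times k$ matrix. For every $\delta>0$ there are $k$ and $C_1$ such that, for large $n$ and with probability at least $1-\delta$, $|U-\mathbf tB|\le\delta$ for some $k\times p$ matrix $B$ with $|B|\le C_1$. This follows from lemma E.2 and the law of large numbers for posterior draws. If $c=\infty$ we can take $k=1$, by lemma C.2.

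Let $F_n$ be any deterministic 1–Lipschitz functions on the set of orthonormal $p$–frames, with mean zero under the uniform distribution. Let $A_n$ be the set of $\mathbf t\in\mathbb B_K^k$ for which some such $\mathbf tB$ lies within $\delta$ of a frame at which $|F_n|>8\delta$.

These sets are thin. For fixed $\mathbf t$, the frames within $2\delta$ of $\{\mathbf tB:|B|\le C_1\}$ are covered by boundedly many balls of radius $5\delta$, centered at frames $U_j$. If $O\mathbf t$ is within $\delta/C_1$ of $A_n$, then $|F_n(OU_j)|>3\delta$ for some $j$. By concentration on the orthogonal group, this has probability at most $Ce^{-\delta^2d/C}$.

Lemmas B.2 and C.1 now give $\mu^{\otimes k}(A_n)\xrightarrow{p}0$. Since $\delta$ is arbitrary, $F_n(U)\xrightarrow{p}0$. By Kantorovich–Rubinstein duality, the law of $U$ is within $o(1)$ of the uniform law in 1–Wasserstein distance. The same holds conditionally on any events whose probabilities are bounded away from zero.

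By theorem 1(iii) we can couple $|m|^2$ with some $\Lambda\sim\Lambda_c$ so that their difference is $o_p(1)$. Partition the range of $\Lambda$ into finitely many intervals, refined slowly with $n$. Conditionally on each interval, couple $U$ with a uniform frame and redraw $\Lambda$ within the interval. The resulting frame is independent of $\Lambda$ and equals $U+o_p(1)$. A uniform frame can in turn be realized as $(Z_1,\dots,Z_p)/\sqrt d+o_p(1)$ with independent standard normal vectors.

For $p=1$ this is (4). If $c\le1$, lemma E.2 also gives $|m-\tilde m|^2\xrightarrow{p}0$, which proves theorem 3 in that case.

For $p=2$, lemma E.2 gives

$$\tilde m=Z_1/\sqrt d+o_p(1),\qquad m-\tilde m=\sqrt{(\Lambda-1)/d}\;Z_2+o_p(1),$$

which is theorem 3. Then (4) holds with $Z=(Z_1+\sqrt{\Lambda-1}\,Z_2)/\sqrt\Lambda$, which is standard normal given $\Lambda$. □

*Proof of Theorem 4.* By passing to subsequences it suffices to treat $c_n\to c\in[\underline c,\infty]$. The subgaussian condition gives $\Gamma^{-1}\hat\Sigma\Gamma^{-\top}-I\xrightarrow{p}0$ in operator norm (Vershynin, 2018, chapter 4). We may therefore replace $\hat\Sigma$ by $\Sigma$.

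Each half sample has the same limit $c$, and its scale is asymptotically $2^{1/3}r$. The two estimation errors are independent, so by theorem 2 their $\Sigma$–inner product is $o_p(r^2)$. By theorem 1(i), the first term of $\hat s^2$ in (5) is $r^2(\rho+o_p(1))$. Applying theorem 1(i) to the full sample gives

$$\hat s^2=\|\hat\theta-\theta_0\|_\Sigma^2+o_p(r^2).$$

Since $\Lambda_c\ge\min(\underline c,1)$, part (i) follows.

Let $u_j$ be the $j$–th column of $\Gamma^{-1}$, scaled to unit length. The Gram matrix of the $u_j$ is the correlation matrix in the statement. Uniformly in $j$,

$$\mathscr T_j=(1+o_p(1))\sqrt d\,u_j^\top m/|m|.$$

Theorem 2 and the bound on the Gram matrix give $d^{-1}\sum_j(\mathscr T_j-u_j^\top Z)^2\xrightarrow{p}0$. Each $u_j^\top Z$ is standard normal, which proves (ii).

For Lipschitz $h$, the Gaussian Poincaré inequality gives $\operatorname{Var}(d^{-1}\sum_jh(u_j^\top Z))=O(1/d)$. Approximating the indicator from above and below by Lipschitz functions proves (iii). □
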